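# Szemerédi–Trotter Geometry and the Sharp Entropy Exponent of Infinite-Width ReLU Networks on Planar Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much low-dimensional data can be guaranteed to shrink the ReLU$^k$ variation ball, for inputs in the plane and up to factors $m^{o(1)}$. Let $k\ge1$ be an integer, and suppose the support of the input distribution $P$ has quasi-Assouad dimension at most $r$. Then the $L^2(P)$ entropy numbers of the ball are at most $m^{-1/2-\gamma_k(r)+o(1)}$, with no margin, density or smoothness assumption. For every $r\in(0,2]$ some such distribution attains the bound.

The exponent $\gamma_k(r)$ is explicit and has five phases. It equals the intrinsic-dimension value $(k+\frac12)/r$ exactly when $r\ge\frac32$. Below that threshold the worst data alternate between Szemerédi–Trotter lattices, for which $\gamma_k(r)=k/r+\frac13$, and two kinds of Venetian blind. The upper bound rests on new information inequalities for a random point on a random line, which we derive from the Furstenberg set theorem of Ren and Wang. The sharp worst-case exponents for regression, and for approximation by finite networks with bounded weights, follow.

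## 1 Introduction

The functions computed by a shallow ReLU$^k$ network of unlimited width and unit outer weight form the variation ball

$$\mathcal F=\overline{\mathrm{aco}}\{\phi_\theta:\theta\in\Theta\},\qquad \phi_\theta(x)=(\theta^\top\widetilde x)_+^k,\quad \widetilde x=(x,1).$$

Its entropy numbers $e_m$ in $L^2(P)$ govern how well it can be compressed and learned from inputs drawn from $P$. For Lebesgue measure on a ball in $\mathbb R^d$ they are of order $m^{-1/2-(k+1/2)/d}$ (Siegel & Xu, 2024).

Anonymous (2026) asks how this changes with $P$, and identifies the mechanism. A neuron fails to be polynomial only across its activation boundary, so the relevant quantity is the mass of the slabs

$$\{x:|\theta^\top\widetilde x|\le t\}.\tag{1}$$

That paper shows that heavy slabs cost nothing when they are confined to a thin, regular set of parameters. Its bounds never improve on the ambient exponent. It leaves open both matching lower bounds and fractal families of heavy slabs.

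We solve the worst-case form of this question in the plane, the setting of that paper's main example. The answer has two parts.

**First: a margin law is unnecessary.** A bound on the dimension of the support already limits how many essentially different heavy slabs there can be. This beats the ambient exponent for every distribution of dimension $r<2$.

**Second: heavy slabs can be a real obstruction.** One might expect to replace $d$ by $r$ in the classical rate. For every $r<\frac32$ that rule fails on some data. The correct worst-case exponent is $\frac12+\gamma_k(r)$, where

$$\gamma_k(r)=\begin{cases}\dfrac kr+\dfrac13,&0<r\le\frac12,\\[6pt] \dfrac kr+\dfrac1{2(1+r)},&\frac12\le r\le1,\\[6pt] \dfrac{4k+r}{2(1+r)},&1\le r\le r_k,\\[6pt] \dfrac kr+\dfrac13,&r_k\le r\le\frac32,\\[6pt] \dfrac{2k+1}{2r},&\frac32\le r\le2,\end{cases}\qquad r_k=1-3k+\sqrt{9k^2+1}.\tag{2}$$

This function is continuous and strictly decreasing. For ReLU, $r_1=\sqrt{10}-2\approx1.162$.

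The constant $\frac13$ comes from the theorem of Szemerédi & Trotter (1983). Among $n$ points and $n$ lines, a line can carry on average a fraction $n^{-2/3}$ of the points, and an $L^2$ norm sees the square root of that fraction.

**Contributions.**

1. **An entropy bound from dimension alone** (Theorem 2), valid for every planar distribution whose support has quasi-Assouad dimension at most $r$.
2. **A margin law that holds automatically** (Theorem 4). For such data, removing $m$ suitable tiles leaves little slab mass. This follows from the information inequalities of Proposition 5, which are the main new tool.
3. **Matching lower bounds at every $r\in(0,2]$** (Theorem 11). Each is attained by a single distribution along all $m$.
4. **Sharp worst-case learning and approximation exponents** for planar data (Corollary 12).

## 2 Setup, Background, and What Is New

**Conventions.** The integer $k\ge1$ is fixed, $P$ is a Borel probability measure on $[0,1]^2$, and $\Theta=S^1\times[-2,2]$. We write $e_m(P)$ for the least radius at which $2^{m-1}$ balls of $L^2(P)$ cover $\mathcal F$. Other variation radii follow by scaling. Constants and $o(1)$ terms may depend on $k$, $r$ and $P$.

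**The baseline.** In the plane, Siegel & Xu (2024) give the exponent $\frac12+\frac{k+1/2}2$ for Lebesgue measure. The uniform approximation theorem of Siegel (2023), which extends Matoušek (1996), gives the same upper bound for every $P$, up to logarithms. The stratified law of Anonymous (2026) reaches this exponent without logarithms under margin hypotheses. We know of no published bound that improves the exponent for general data of a given dimension.

| | Stratified law, $d=2$ | This paper |
|---|---|---|
| assumed of the data | two margin exponents, a bad set, a blow-up rate | dimension of the support |
| entropy exponent | at most $\frac12+\gamma_k(2)$ | $\frac12+\gamma_k(r)$ |
| fractal families of heavy slabs | not covered | covered |
| lower bound | open | matching in the worst case, at every $r$ |
| precision | constants | $m^{o(1)}$ |

*Table 1: Comparison with Anonymous (2026) in the plane. That paper also treats $d>2$, which we do not.*

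### 2.1 Related work

**Intrinsic dimension.** Deep networks adapt to the Minkowski dimension of the data on Hölder and compositional classes (Nakada & Imaizumi, 2020; Nagler & Langer, 2026). Nearest-neighbour methods adapt to doubling-type dimensions (Kpotufe, 2011). For variation spaces, the Sobolev embedding of Mao et al. (2024) points to the exponent $\frac12+(k+\frac12)/r$. Formula (2) identifies the range in which that prediction always holds.

**Incidences of thin tubes.** Fourier methods give strong incidence bounds for sets of large dimension (Dąbrowski et al., 2022). The sharp planar estimate is the Furstenberg set theorem of Ren & Wang (2023), which builds on Orponen & Shmerkin (2023). We use it as a black box. It requires non-concentration of the lines through each point, and heavy slabs need not satisfy this. Removing that hypothesis is the main work here, and the blinds show that the answer changes when it is removed.

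**Multiscale and information methods.** Recording point–line pairs in anisotropic boxes, and passing to a limiting branching function, follows Cohen et al. (2025). Lutz & Stull (2020) introduced information-theoretic arguments for points on lines. Our inequality (6) is a form of the comparison between external and internal information in communication complexity (Barak et al., 2013). Our tiles resemble the beamlets of Donoho & Huo (2002).

**Lower bounds.** Bounding singular values by counting four-cycles is the trace method of Chazelle & Lvov (2001). Adibelli & Tomon (2026) study the related discrepancy problem for exact incidences. Example 10 adapts the self-similar lattices that Orponen & Ren (2024) built for a projection problem.

## 3 An Entropy Law from Dimension Alone

**Definition 1 (Dimension of the data).** We say that $P$ has *dimension at most $r$* if for every $\epsilon>0$ there is $C_\epsilon$ with the following property. Whenever $0<\rho\le\rho'\le1$, the part of $\operatorname{supp}P$ in any disc of radius $\rho'$ can be covered by $C_\epsilon\rho^{-\epsilon}(\rho'/\rho)^r$ discs of radius $\rho$.

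We call $P$ *$r$-homogeneous* if discs of radius $\rho$ centred on its support have mass $\rho^{r+o(1)}$ as $\rho\to0$, uniformly in the centre. It is *Ahlfors $r$-regular* if these masses are $\asymp\rho^r$.

The first condition says that the support has quasi-Assouad dimension at most $r$ (Lü & Xi, 2016). It places no restriction on how mass is distributed on the support. An $r$-homogeneous measure has dimension at most $r$, by packing.

**Theorem 2 (Entropy law).** *Let $0<r\le2$. If $P$ is a distribution on $[0,1]^2$ of dimension at most $r$, then*

$$e_m(P)\le m^{-1/2-\gamma_k(r)+o(1)}.$$

The proof is in Appendices A and B. It approximates every neuron from one space of piecewise polynomials, whose pieces are thin parallelograms shared by many slabs.

**Definition 3 (Incidences and tiles).** A *line* is a pair $(u,v)\in[-1,1]\times[-3,3]$, representing $y=ux+v$. A point $(x,y)$ and a line form a *$t$-incidence* if $|y-ux-v|\le t$. For $0<t<1$ write $[c]_s=t^s\lfloor c/t^s\rfloor$. For $s,q\ge0$ with $s+q\le1$, put

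$$B(s,q)=\big([x]_s,\ [u]_q,\ [\,v+u[x]_s\,]_{s+q}\big).\tag{3}$$

When $t$ and $t^s$ are powers of two, a level set of $B(s,1-s)$ is a *tile of width $t$*.

A tile thus consists of a dyadic interval $I$ of abscissae, together with a bundle of lines that stay within $2t$ of one reference line over $I$.

**Theorem 4 (Residual margin law).** *Let $P$ have dimension at most $r$, and let $\epsilon>0$. There is $C$ such that the following holds for every dyadic $t<1$, every probability measure $\nu$ on lines, and every $m\ge1$. Some $m$ tiles of width $t$ contain all $t$-incidences except a set of $P\otimes\nu$-mass at most*

$$C\,t^{-2k-\epsilon}\,m^{-2\gamma_k(r)}.$$

At scale $t$ a neuron has amplitude $t^k$. The uncovered incidences therefore contribute squared error about $m^{-2\gamma_k(r)}$, and passing to the convex hull gains a further factor $m^{-1/2}$ in the entropy numbers.

To prove Theorem 4, we draw an incidence at random from those not yet covered. Let $\iota$ be the mutual information between its point and its line. Let $T$ be the entropy of its tile, minimised over the tile length. Both are measured in units of $\log(1/t)$ as $t\to0$, along sequences regularised as in Appendix A.1, which we call *flat*. A large uncovered mass forces $\iota$ to be small, and a small $T$ means that one tile covers a large share of that mass.

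**Proposition 5 (Information inequalities).** *Consider a flat sequence of random incidences whose points lie in the support of a distribution of dimension at most $r$. Then $T\le r$, and:*

1. *if $r\le1$, then $T\le\big(1+\max\{r,\frac12\}\big)\,\iota$;*
2. *if $r\ge1$, then $T\le\iota+\max\{\frac12,r-1\}$;*
3. *if $1\le r\le\frac32$, then $T\le2-r+3(1-1/r)\,\iota$.*

*Consequently $2\gamma_k(r)\,T\le2k+\iota$.*

The proof follows a monotone path in the $(s,q)$ triangle, revealing more digits of the abscissa or of the slope. Suppose that, at the current scales, the points on a line have dimension $a>0$ and the lines through a point have dimension $b>0$. Then the next step uses up mutual information at rate at least $\min\{a+b,1\}$ (Lemma 17). The three inequalities come from different choices of path.

For the circle example of Anonymous (2026), Theorem 2 gives $m^{-k-3/4+o(1)}$, compared with $m^{-k/2-3/4}$ from the stratified law. So the stratified exponent is not attained on that example.

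## 4 Extremal Data: Reading Lower Bounds off Incidences

### 4.1 From four-cycles to Euclidean balls

Say that $\mathcal F$ *contains an $(n,\rho)$-ball* if it contains the centred $L^2(P)$ ball of radius $\rho$ in some subspace of dimension at least $n$. By volume comparison, this implies $e_n(P)\ge\rho/2$.

**Proposition 6.** *Let $t\le\frac18$. Take $n$ disjoint cells in $[0,1]^2$, each of mass at least $p$, and at most $N$ lines with slopes in $[-1,1]$. Say that a line* holds *a cell if the whole cell is within vertical distance $t$ of it. Say that it* touches *the cell if some point of the cell is within vertical distance $2t$.*

*Suppose there are at least $E$ holding pairs. Suppose there are at most $Z$ ordered quadruples of two lines and two cells, repetitions allowed, in which both lines touch both cells. Then $\mathcal F$ contains a ball with parameters*

$$\Big(c\,E^2/Z,\ \ c\,t^k\sqrt{pE/(nN)}\Big),\qquad c=c(k)>0.$$

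**Corollary 7 (Strips).** *Let $K\ge2$ be an integer, $t\le\frac1{16}$ and $Kt\le1$. Suppose that $n$ rectangles of the $K^{-1}\times t$ grid have mass at least $p$ each, and lie in $M$ horizontal strips of height $Kt$. Then $\mathcal F$ contains a ball with parameters*

$$\Big(c\,n/\log K,\ \ c\,t^k\sqrt{p/(KM)}\Big).$$

Both statements are proved in Appendix C.

### 4.2 Three constructions

The first two constructions prescribe the binary digits of a random point $(X,Y)$. At level $i$ we introduce $\lfloor ri\rfloor-\lfloor r(i-1)\rfloor$ independent fair bits, each used as a level-$i$ digit. Every other digit is zero or a copy of an earlier bit. Each dyadic square of side $2^{-i}$ then has mass $0$ or $2^{-\lfloor ri\rfloor}$. So the law is Ahlfors $r$-regular with absolute constants.

**Example 8 (One blind, $r\le1$).** Let $K=2^j$ and $J=\lceil j/r\rceil$. Place the new bits in $X$ up to level $J$, and in $Y$ afterwards.

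Among levels $J+1,\dots,J+j$, there remain $(1-r)j+O(1)$ unused digits of $Y$. Levels $j+1,\dots,J$ introduced $(1-r)j+O(1)$ bits. Copy distinct bits of the latter kind into as many of the unused digits as possible.

With $t=2^{-J-j}\asymp K^{-1-1/r}$, the mass is spread equally over $n\asymp K^{1+r}$ rectangles of size $K^{-1}\times t$. They lie in a single strip. Corollary 7 gives a ball of dimension $\gtrsim n/\log n$ and radius

$$\gtrsim n^{-1/2}\,t^kK^{-1/2}\asymp n^{-\frac12-\frac kr-\frac1{2(1+r)}}.$$

**Example 9 (A stack of blinds, $r\ge1$).** Again let $K=2^j$. At a level with two new bits, give one to each coordinate. At a level $i$ with one new bit, give it to $X$ if $i\le j$ and to $Y$ otherwise.

With $t=K^{-2}$, the mass is spread equally over $n\asymp K^{1+r}$ rectangles, lying in $M\asymp K^{r-1}$ strips. We obtain a ball of dimension $\gtrsim n/\log n$ and radius

$$\gtrsim n^{-1/2}K^{-2k-r/2}\asymp n^{-\frac12-\frac{4k+r}{2(1+r)}}.$$

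**Example 10 (A self-similar lattice, $r<\frac32$).** Let $H=2^j$ and $\beta=H^{-3/r}$, with $j$ large. Put

$$X=\sum_{i\ge1}x_i\beta^i,\qquad Y=\frac1{2H}\sum_{i\ge1}y_i\beta^i,$$

where the integer digits $0\le x_i<H$ and $0\le y_i<H^2$ are independent and uniform. This law is Ahlfors $r$-regular with constants $2^{O(j)}$. With $n=H^{3j}$, Appendix C.3 finds a ball of dimension $n^{1-o(1)}$ and radius $n^{-\frac12-\frac kr-\frac13-o(1)}$ as $j\to\infty$.

Gluing rescaled copies of these examples gives a single distribution that is extremal for all $m$.

**Theorem 11 (Sharpness).** *Let $0<r\le2$.*

1. *There is an $r$-homogeneous $P$ for which $\mathcal F$ contains an $(m,\,m^{-1/2-\gamma_k(r)-o(1)})$-ball for every $m$. Hence $e_m(P)=m^{-1/2-\gamma_k(r)+o(1)}$. For $\frac12\le r\le r_k$, this $P$ can be taken Ahlfors regular.*
2. *If $r\ge\frac32$, every $r$-homogeneous $P$ has these balls and this entropy exponent.*

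## 5 Learning Rates and Sharpness

**Corollary 12.** *Let $P$ be a planar distribution of dimension at most $r$, and write $\gamma=\gamma_k(r)$.*

1. *Every $f\in\mathcal F$ lies within $m^{-1/2-\gamma+o(1)}$ in $L^2(P)$ of a network $\sum_{i\le m}a_i\phi_{\theta_i}$ with $\sum|a_i|\le1$.*
2. *Given $n$ samples with design $P$ and Gaussian noise of fixed variance, the minimax squared $L^2(P)$ risk over $\mathcal F$ is at most $n^{-\frac{1+2\gamma}{2+2\gamma}+o(1)}$.*

*Both exponents are exact for the distributions of Theorem 11.*

The proof is in Appendix D.

| $r$ | extremal data | $\frac12+\frac{3}{2r}$ | sharp entropy exponent | sharp risk exponent |
|---|---|---|---|---|
| $1/2$ | lattice or blind | $7/2$ | $17/6$ | $17/20$ |
| $1$ | blind | $2$ | $7/4$ | $7/9$ |
| $4/3$ | lattice | $13/8$ | $19/12$ | $19/25$ |
| $3/2$ | any homogeneous | $3/2$ | $3/2$ | $3/4$ |
| $2$ | any homogeneous | $5/4$ | $5/4$ | $5/7$ |

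*Table 2: Worst-case exponents for ReLU. The third column is the intrinsic-dimension prediction. The earlier general bounds give only the last row, whatever $r$ is.*

## 6 Discussion, Limitations, and Open Problems

**Scope of the results.** Everything here concerns planar inputs, and we determine exponents rather than logarithmic factors. For $r<\frac32$, formula (2) describes the worst case, and an individual distribution may be easier. The dimension hypothesis is local and is stronger than a bound on Minkowski dimension. The estimator in Corollary 12 may depend on $P$.

**Open problem 13 (Higher ambient dimension).** What replaces (2) in $\mathbb R^d$? Tiles would become planks of many shapes and orientations. The hyperplane incidence bounds of Csörnyei & Stull (2026) are a natural starting point.

**Open problem 14 (Exact regularity).** In the two lattice phases, our extremal distributions are homogeneous but not Ahlfors regular. Projection theorems distinguish these classes (Orponen, 2024; Orponen & Ren, 2024). Does Ahlfors regularity improve the entropy exponent there?

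## A Proof of Proposition 5

### A.1 Flat sequences

Let $t\to0$ along a sequence. For each $t$, let $\mathbf x=(X,Y)\in\operatorname{supp}P$ and $\mathbf l=(U,V)$ be a random $t$-incidence, with any joint law. Write $\mathbf x_s=([X]_s,[Y]_s)$ and $\mathbf l_s=([U]_s,[V]_s)$.

An *observable* is a finite tuple of variables of the forms $[X]_s$, $[U]_s$, $\mathbf x_s$, $\mathbf l_s$ and $B(s,q)$, with fixed parameters in $[0,1]$. It takes $t^{-O(1)}$ values. We say that $W$ *determines* $W'$ if each value of $W$ is compatible with $O(1)$ values of $W'$. We write $W\equiv W'$ if each determines the other.

The sequence is *flat* if every observable $W$ has a number $\mathsf h(W)$ such that $W$ takes at most $t^{-\mathsf h(W)-o(1)}$ values, each with probability at most $t^{\mathsf h(W)-o(1)}$. Flatness has two consequences.

- The number $\mathsf h(W)$ is the limit of the Shannon entropy of $W$ divided by $\log(1/t)$. So $\mathsf h$ and $\mathsf h(W\mid W')=\mathsf h(W,W')-\mathsf h(W')$ obey the usual entropy inequalities.
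- With probability tending to one, the observed value of $W$ has probability $t^{\mathsf h(W)+o(1)}$. By division, the same holds for conditional probabilities.

**Lemma 15.** *Every sequence becomes flat after passing to a subsequence and conditioning on events of probability $t^{o(1)}$.*

*Proof.* Enumerate the observables with rational parameters and consider the first $L$. Discard outcomes at which one of them takes a value of probability below $t^{C_L}$. For large $C_L$ this loses mass $o(1)$.

Classify the remaining outcomes by the dyadic sizes of those $L$ probabilities. Some class has mass at least $(C_L'\log(1/t))^{-L}$. This is $t^{o(1)}$ if $L\to\infty$ slowly enough. Condition on that class.

If the values of $W$ in the class had probability about $\pi$, then $W$ now has $O(1/\pi)$ values, each of probability at most $t^{-o(1)}\pi$. A diagonal subsequence makes all the exponents converge.

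Finally, observables whose parameters differ by $\epsilon$ determine each other up to $O(t^{-O(\epsilon)})$ possibilities. This extends flatness to real parameters. $\square$

For a flat sequence define

$$F(s,q)=\mathsf h(B(s,q)),\qquad A(s)=\mathsf h([X]_s\mid\mathbf l_1),\qquad S_z(q)=\mathsf h([U]_q\mid\mathbf x_z),\qquad S=S_1.$$

The quantities in Proposition 5 are

$$T=\min_{0\le s\le1}F(s,1-s),\qquad \iota=\mathsf h(\mathbf x_1)-\mathsf h(\mathbf x_1\mid\mathbf l_1).$$

The functions $A$ and $S_z$ are nondecreasing and 1-Lipschitz, and they vanish at $0$. Also, $S_z(q)$ is nonincreasing in $z$, and $F$ is Lipschitz with $F(0,0)=0$.

The incidence relation gives

$$V+U[X]_s=Y-[U]_q\,(X-[X]_s)+O(t^{s+q}).$$

For $s+q\le z\le1$ it follows that:

- $(\mathbf l_1,B(s,q))\equiv(\mathbf l_1,[X]_s)\equiv(\mathbf l_1,\mathbf x_s)$;
- $(\mathbf x_z,B(s,q))\equiv(\mathbf x_z,[U]_q)$;
- $(B(s,q),[X]_{s+q})$ determines $\mathbf x_{s+q}$;
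- $B(s',q')$ determines $B(s,q)$ whenever $s'\ge s$ and $q'\ge q$.

The dimension hypothesis enters only through

$$\mathsf h(\mathbf x_{z'}\mid\mathbf x_z)\le r(z'-z),\qquad z\le z'.\tag{4}$$

In particular, $A$ is also $r$-Lipschitz.

Put $G_z(s,q)=\mathsf h(\mathbf x_z\mid B(s,q))$. The first three relations and (4) give

$$\begin{gathered}G_z(s,q)=\mathsf h(\mathbf x_z)+S_z(q)-F(s,q),\\ A(z)-A(s)\ \le\ G_z(s,q)\ \le\ q+r(z-s-q).\end{gathered}\tag{5}$$

For the lower bound, condition also on $\mathbf l_1$. For the upper bound, first reveal $[X]_{s+q}$, at cost at most $q$, and then use (4).

Taking $z=1$ and using $\iota=\mathsf h(\mathbf x_1)-A(1)$ yields

$$F(s,q)\le\iota+A(s)+S(q).\tag{6}$$

Given $\mathbf x_{1-q}$, the last coordinate of $B(1-q,q)$ has $O(t^{-q})$ possible values. Hence

$$F(1-q,q)\le r(1-q)+S_{1-q}(q)+q.\tag{7}$$

At $q=0$ this proves $T\le r$.

Finally, conditioning on $\mathbf l_1$ or on $\mathbf x_z$ shows that for $s+q+h\le z$,

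$$\begin{aligned}F(s+h,q)-F(s,q)&\ge A(s+h)-A(s),\\ F(s,q+h)-F(s,q)&\ge S_z(q+h)-S_z(q).\end{aligned}\tag{8}$$

### A.2 A two-sided Furstenberg inequality

A nonempty $\delta$-separated set $\mathcal P\subset\mathbb R^2$ is a *$(\delta,\sigma,L)$-set* if every disc of radius $\rho\ge\delta$ contains at most $L\rho^\sigma|\mathcal P|$ of its points. We use the following discretised theorem, written with separated points and lines in place of dyadic squares and tubes.

**Theorem 16 (Ren & Wang, 2023, Thm. 4.1).** *Let $b\in(0,1]$, $\tau\in(0,2]$, $C\ge1$ and $\epsilon>0$. There is $\eta>0$ such that the following holds for all small $\delta$.*

*Let $\mathcal P\subset[-C,C]^2$ be a $(\delta,\tau,\delta^{-\eta})$-set. For each $(x,y)\in\mathcal P$, let $\mathcal L(x,y)\subset[-C,C]^2$ be a $(\delta,b,\delta^{-\eta})$-set of pairs $(u,v)$ with $|y-ux-v|\le C\delta$. Then the union of the sets $\mathcal L(x,y)$ meets at least*

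$$\delta^{-b-\min\{\tau,\,(b+\tau)/2,\,1\}+\epsilon}$$

*squares of the $\delta$-grid.*

Applying this theorem to points and to lines in turn eliminates the parameter $\tau$.

**Lemma 17.** *Let $a,b\in(0,1]$, $h_0>0$ and $s+q+h_0\le z\le1$. Suppose that for all $0\le g\le h_0$,*

$$A(s+g)-A(s)\ge ag,\qquad S_z(q+g)-S_z(q)\ge bg.$$

*Put $c=\min\{a+b,1\}$. Then for all $0\le h\le h_0$,*

$$F(s+h,q)-F(s,q)\ge(a+c)h,\qquad F(s,q+h)-F(s,q)\ge(b+c)h.$$

*Proof.* **Rescaling.** Write $B=B(s,q)=(X_0,U_0,Z_0)$ and set

$$X'=\frac{X-X_0}{t^s},\quad Y'=\frac{Y-Z_0-U_0(X-X_0)}{t^{s+q}},\quad U'=\frac{U-U_0}{t^q},\quad V'=\frac{V+UX_0-Z_0}{t^{s+q}}.$$

These variables are bounded, and $|Y'-U'X'-V'|\le t^{1-s-q}\le t^{h_0}$. With $\mathbf x'=(X',Y')$ and $\mathbf l'=(U',V')$, we have

$$(B,\mathbf x'_g)\equiv B(s+g,q),\qquad (B,\mathbf l'_g)\equiv B(s,q+g).$$

So tuples of these variables are flat too. Define

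$$\tau=\inf_{0<g\le h_0}\frac{\mathsf h(\mathbf x'_g\mid B)}g,\qqu\tau'=\inf_{0<g\le h_0}\frac{\mathsf h(\mathbf l'_g\mid B)}g.$$

By (8), $a\le\tau\le2$ and $b\le\tau'\le2$.

Fix $h\in(0,h_0]$. Since $(\mathbf x_z,[U]_q)$ determines $(B,\mathbf x'_h)$, we have $\mathsf h(\mathbf l'_g\mid B,\mathbf x'_h)\ge bg$ for all $g\le h$.

**Extracting a configuration.** Fix a small $\eta'>0$, and a finite grid of values $g\in[0,h]$ of mesh at most $\eta'$ that contains $0$ and $h$. Consider the conditional probabilities of the observed values of:

- $\mathbf x'_g$ given $B$, for each $g$ in the grid;
- $\mathbf l'_g$ given $(B,\mathbf x'_h)$, for each $g$ in the grid;
- $\mathbf l'_h$ given $B$.

Let $\mathcal E$ be the event that each of these is within a factor $t^{\pm\eta'}$ of $t^{\mathsf h(\cdot\mid\cdot)}$. By flatness, $\Pr\mathcal E\to1$. Condition on a value of $B$ for which $\mathcal E$ has probability at least $\frac34$.

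Let $\mathcal P$ be the set of values of $\mathbf x'_h$ given which $\mathcal E$ has probability at least $\frac12$. These values have total mass at least $\frac12$. For $\xi\in\mathcal P$, let $\mathcal L(\xi)$ be the set of values of $\mathbf l'_h$ that occur on $\mathcal E\cap\{\mathbf x'_h=\xi\}$.

The elements of $\mathcal P$ have equal probability up to a factor $t^{-2\eta'}$. For $g$ in the grid, those in a disc of radius $t^g$ have total probability $O(t^{\tau g-\eta'})$. Hence $\mathcal P$ is a $(t^h,\tau,O(t^{-5\eta'}))$-set. In the same way, each $\mathcal L(\xi)$ is a $(t^h,b,O(t^{-5\eta'}))$-set. The union of the $\mathcal L(\xi)$ has at most $t^{-\mathsf h(\mathbf l'_h\mid B)-\eta'}$ elements.

Apply Theorem 16 with $\delta=t^h$. Let $\eta'\to0$, then $\epsilon\to0$, and take the infimum over $h$. This gives

$$\tau'-b\ge\min\{\tau,\ (b+\tau)/2,\ 1\}.$$

**Duality.** The relation $V'=(-X')U'+Y'+O(t^{h_0})$ exchanges points and lines. Since $(\mathbf l_1,[X]_s)$ determines $(B,\mathbf l'_h)$, we have $\mathsf h(\mathbf x'_g\mid B,\mathbf l'_h)\ge ag$. The same argument therefore gives

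$$\tau-a\ge\min\{\tau',\ (a+\tau')/2,\ 1\}.$$

Let $w=\min\{\tau-a,\tau'-b\}$. The two inequalities imply

$$w\ge\min\{\,w+\min\{a,b\},\ (a+b+w)/2,\ 1\,\}.$$

The first term exceeds $w$, so $w\ge\min\{a+b,1\}$. $\square$

### A.3 Dimension at most one

Let $r\le1$, $\kappa=\max\{r,\frac12\}$ and $\Phi(s,q)=F(s,q)-A(s)-S(q)$. By (8), $\Phi$ is nondecreasing in each variable. By (6), $\Phi\le\iota$.

Suppose that $s+q<1$ and that $A'(s)$ and $S'(q)$ exist. Let $\lambda$ be their minimum, so that $\lambda\le r$. Then both lower right partial derivatives of $\Phi$ at $(s,q)$ are at least

$$\min\{2\lambda,1\}\ge\lambda/\kappa.\tag{9}$$

For $\lambda>0$ this is Lemma 17, with $a=b$ slightly below $\lambda$ and $h_0$ small. For $\lambda=0$ it is monotonicity.

Fix $\epsilon>0$ and extend $A'$ and $S'$ by zero. There are $0<\xi<h<\epsilon$ such that both derivatives exist at every grid point $\xi_i=\xi+ih$ in $(0,1)$, and

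$$\sum_i\int_0^h\Big(|A'(\xi_i+g)-A'(\xi_i)|+|S'(\xi_i+g)-S'(\xi_i)|\Big)\,dg\le\epsilon.\tag{10}$$

Indeed, the average of the left side over $\xi\in(0,h)$ tends to zero with $h$, by continuity of translation in $L^1$.

Start at $(\xi,\xi)$ and take steps of length $h$, stopping as soon as $s+q=1$. At a grid point $(s,q)$, increase $s$ if $A'(s)\le S'(q)$, and increase $q$ otherwise.

On a step of the first kind, (9) shows that $A+S-\kappa\Phi$ has derivative at most

$$\big(A'(s+g)-S'(q)\big)_+\le|A'(s+g)-A'(s)|$$

for almost every $g$. Steps of the second kind are symmetric. By (10), $A+S-\kappa\Phi\le3\epsilon$ at the endpoint. At that point,

$$T\le A+S+\Phi\le(1+\kappa)\iota+3\epsilon.$$

This proves part 1.

### A.4 Dimension at least one

Parts 2 and 3 both follow from the next lemma. The number $q_0$ in it measures an initial range of angular scales on which the point determines the direction of its line. This is the feature exploited by the blinds.

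**Lemma 18.** *Let $0<a\le1$ satisfy $r\le a+\min\{2a,1\}$. Then there is $q_0\in[0,1]$ with*

$$T\le\iota+a+(1-2a)q_0,\qquad T\le r-(r-1)q_0.\tag{11}$$

*Proof.* **Choice of scales.** Let $s_0$ minimise $A(s)-as$ on $[0,1]$. Then $A(s_0)\le as_0$, and $A(s_0+g)-A(s_0)\ge ag$ for $0\le g\le1-s_0$.

Let $q^*$ maximise $aq-S(q)$ on $[0,1-s_0]$, with maximum value $D$. Put $z=1-q^*$ and $w=z-s_0\ge0$. Then

$$S_z(q)\ge S(q)\ge aq-D\qquad(0\le q\le w).\tag{12}$$

Fix an integer $J$. For $1\le i\le J$, let $b_i=i/J$, and let $q_i$ be the largest minimiser of $S_z(q)-b_iq$ on $[0,w]$. The $q_i$ are nondecreasing. Since $S_z$ is 1-Lipschitz, $q_J=w$. With $h_i=q_{i+1}-q_i$, minimality gives

$$\begin{gathered}S_z(q_i+g)-S_z(q_i)\ge b_ig\quad(0\le g\le h_i),\\ S_z(q_{i+1})-S_z(q_i)\le(b_i+1/J)h_i,\qquad S_z(q_1)\le1/J.\end{gathered}\tag{13}$$

**Revealing the slope.** Apply Lemma 17 at $(s_0,q_i)$ whenever $h_i>0$. Together with (5) and (13), it gives

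$$G_z(s_0,q_i)-G_z(s_0,q_{i+1})\ge\big(\min\{a+b_i,1\}-1/J\big)h_i.$$

Sum over $i$, using the upper bound in (5) at $q_1$ and the lower bound at $q_J$. This yields

$$A(z)-A(s_0)\le q_1+\sum_{i<J}\big(r-\min\{a+b_i,1\}\big)h_i+1/J.$$

The hypothesis on $a$ implies $r-\min\{a+b_i,1\}\le a+(a-b_i)_+$. Let $i^*$ be the first index with $b_{i^*}\ge a$. By (13) and (12),

$$\sum_{i<J}(a-b_i)_+h_i\le a(q_{i^*}-q_1)-S_z(q_{i^*})+2/J\le D-aq_1+2/J.$$

Since $\sum h_i=w-q_1$ and $A(s_0)\le as_0$, we obtain

$$A(z)\le az+D+(1-2a)q_1+3/J.$$

Let $J\to\infty$ along a subsequence on which $q_1$ converges, and call the limit $q_0$. Then

$$S_z(q_0)=0,\qquad A(z)\le az+D+(1-2a)q_0.$$

**Conclusion.** By (6) and $S(q^*)=aq^*-D$,

$$T\le F(z,q^*)\le\iota+A(z)+aq^*-D\le\iota+a+(1-2a)q_0.$$

For the second inequality, (12) at $q_0$ gives $aq_0\le D\le aq^*$. Hence $1-q_0\ge z$, and so $S_{1-q_0}(q_0)\le S_z(q_0)=0$. Now apply (7) at $q_0$. $\square$

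For part 2, take $a=\max\{\frac12,r-1\}$, so that $(1-2a)q_0\le0$.

For part 3, take $a=r/3$. Multiply the two inequalities in (11) by $r-1$ and $1-2r/3$ respectively, and add. The terms in $q_0$ cancel, leaving

$$\tfrac r3\,T\le(r-1)\iota+\tfrac r3(2-r).$$

### A.5 Optimisation

It remains to show that $2k+\iota\ge2\gamma_k(r)T$.

- **Case $r\le1$.** We have $2k\ge2kT/r$ and $\iota\ge T/(1+\kappa)$. Adding gives the first two lines of (2).
- **Case $r\ge\frac32$.** Part 2 gives $2k+\iota\ge2k+1-r+T$. This is at least $(2k+1)T/r$, because $T\le r\le2k+1$.
- **Case $1\le r\le\frac32$.** We have
$$T\le\min\{\iota+\tfrac12,\ \ 2-r+3(1-1/r)\iota,\ \ r\}.$$
The right side is piecewise affine in $\iota$, with corners at $(\frac r2,\frac{r+1}2)$ and $(\frac{2r}3,r)$. Its ratio to $2k+\iota$ increases on the first piece, is monotone on the second, and decreases on the third. So the ratio is largest at a corner, and
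$$2k+\iota\ge T\,\min\Big\{\frac{4k+r}{1+r},\ \frac{2k}r+\frac23\Big\}.$$
The two terms agree exactly at $r=r_k$, and the first is smaller for $r<r_k$.

This completes the proof of Proposition 5. $\square$

## B From Information to Entropy Numbers

Throughout this appendix, $\gamma=\gamma_k(r)$.

### B.1 Proof of Theorem 4

We claim that there is $c>0$ with the following property, for all dyadic $t<1$ and all $\nu$. If a set $\mathcal G$ of $t$-incidences has $P\otimes\nu$-mass $\mu>0$, then some tile contains at least a fraction $c\,(t^{2k+\epsilon}\mu)^{1/(2\gamma)}$ of that mass.

Suppose not, and take a sequence of counterexamples with $c\to0$. The $O(t^{-2})$ tiles with $s=0$ cover everything, so some tile always contains a fraction $\gtrsim t^2$. It follows that $t\to0$, and that eventually $\mu\ge t^{4\gamma}$. Along a subsequence, $\mu=t^{\iota_0+o(1)}$ for some $\iota_0\ge0$.

Draw an incidence from $P\otimes\nu$ conditioned on $\mathcal G$, and apply Lemma 15. The resulting law has density at most $t^{-\iota_0-o(1)}$ with respect to a product measure. Mutual information is at most the relative entropy with respect to any product measure, so $\iota\le\iota_0$.

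On the other hand, every tile now has probability at most $t^{(2k+\epsilon+\iota_0)/(2\gamma)-o(1)}$. Each $B(s,1-s)$ is equivalent to a version in which $t^s$ is a power of two. Therefore

$$2\gamma T\ge2k+\epsilon+\iota,$$

which contradicts Proposition 5. This proves the claim.

Now choose tiles greedily. Let $\mu_m$ be the uncovered mass after $m$ choices, and put $\lambda_m=(t^{2k+\epsilon}\mu_m)^{1/(2\gamma)}$. The claim gives $\lambda_{m+1}\le\lambda_m e^{-c\lambda_m/(2\gamma)}$. So $1/\lambda_m$ grows by at least $c/(2\gamma)$ at each step, and $\lambda_m=O(1/m)$. $\square$

### B.2 One subspace for all neurons

**Lemma 19.** *There is a subspace $V\subset L^2(P)$ of dimension $O(m\log^6m)$ with*

$$\sup_\theta\operatorname{dist}(\phi_\theta,V)\le m^{-\gamma+o(1)}.$$

*Proof.* After possibly swapping coordinates, each neuron is a multiple, by a factor at most one, of $(\pm(y-ux-v))_+^k$ for a line $(u,v)$. The four cases are handled identically, so we treat the plus sign without a swap. On the unit square, $\zeta=y-ux-v$ lies in $[-5,5]$.

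**Dyadic decomposition.** Let $\chi$ be a cutoff of Gevrey class 2 that equals one on $[-\frac12,\frac12]$ and is supported in $[-1,1]$. Put $g(\zeta)=\zeta_+^k(\chi(\zeta)-\chi(2\zeta))$. Telescoping over dyadic $t$ gives

$$\zeta_+^k=\sum_{m^{-\gamma}\le t\le16}t^kg(\zeta/t)+O(m^{-\gamma}),\qquad|\zeta|\le5.\tag{14}$$

Since $g$ vanishes near zero, it is also of Gevrey class 2, so $|\widehat g(\omega)|\le Ce^{-c|\omega|^{1/2}}$. Truncate its Fourier integral at frequency $O(\log^2m)$ and expand the exponentials in Taylor series. This gives a polynomial of degree $O(\log^2m)$ within $m^{-\gamma}$ of $g$ on $[-5,5]$.

Let $\Pi$ be the space of bivariate polynomials of that degree, which has dimension $O(\log^4m)$. It approximates the terms of (14) with $t\ge1$.

**One scale.** Fix a measure $\nu$ on lines and a scale $t<1$, and take the $m$ tiles of Theorem 4. To a tile $(X_0,U_0,Z_0)$ over the interval $I$, attach the parallelogram

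$$Q=\{x\in I,\ |y-Z_0-U_0(x-X_0)|\le3t\}$$

and the space $1_Q\Pi$.

Let a line belong to this tile. Over $I$, the function $g(\zeta/t)$ vanishes outside $Q$, and on $Q$ we have $|\zeta/t|\le5$. So $1_I(x)g(\zeta/t)$ is uniformly within $m^{-\gamma}$ of an element of $1_Q\Pi$.

For a given line, consider the chosen tiles to which it belongs, and keep those whose intervals are maximal. Maximal dyadic intervals are disjoint, so the corresponding approximations can be added. What remains is bounded and is supported on the uncovered incidences of that line.

Let $V_t$ be the sum of the $m$ spaces. By Theorem 4,

$$\int\operatorname{dist}\big(t^kg(\zeta/t),V_t\big)^2\,d\nu\lesssim t^{-\epsilon}m^{-2\gamma}.$$

Sum over the $O(\log m)$ scales. This gives a space of dimension $O(m\log^5m)$ whose root mean square error under $\nu$ is $O(m^{-\gamma+\epsilon\gamma/2}\log m)$, uniformly in $\nu$.

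**From the average to the supremum.** Take an $m^{-\gamma}$-net of lines, which has $m^{O(1)}$ elements. Let $\nu$ be uniform on the net elements not yet approximated. By Markov's inequality, at least half of them have error at most twice the above bound. After $O(\log m)$ rounds none remain.

Add the spaces from all rounds. Neurons depend on their parameters in a Lipschitz way, and $\epsilon$ is arbitrary, so the lemma follows. $\square$

### B.3 Proof of Theorem 2

Let $V$ be as in Lemma 19, with error at most $\varepsilon=m^{-\gamma+o(1)}$. Restricting the parameters to a net of size $m^{O(1)}$ moves each $f\in\mathcal F$ by at most $m^{-1-\gamma}$. Split the resulting function into its components in $V$ and $V^\perp$.

The first component ranges over a bounded subset of $V$. That set has an $m^{-1-\gamma}$-net with $\exp(O(m\log^7m))$ elements.

The second component is an absolute convex combination of $m^{O(1)}$ fixed vectors, each of norm at most $\varepsilon$. By Maurey's sampling argument (Pisier, 1981), it lies within $\varepsilon/\sqrt m$ of an average of $m$ terms, each of which is zero or one of these vectors with a sign. There are $\exp(O(m\log m))$ such averages.

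Hence $e_{\lceil Cm\log^7m\rceil}(P)\le m^{-1/2-\gamma+o(1)}$, which is equivalent to the theorem. $\square$

## C Extremal Data: Proofs

### C.1 Proof of Proposition 6

Discard the lines that hold no cell. Let $\psi\ge0$ be a B-spline of degree $k$ supported in $[-2,2]$, scaled so that $\psi\ge1$ on $[-1,1]$. It is a linear combination of $k+2$ shifted truncated powers. So for each remaining line $\ell=(u,v)$, the function

$$\psi_\ell(x,y)=\psi\big((y-ux-v)/t\big)$$

lies in $Ct^{-k}\mathcal F$. The biases involved are at most $\sqrt2+4t\le2$ in absolute value.

Let $W$ be the matrix whose $(\ell,Q)$ entry is the $P$-average of $\psi_\ell$ on the cell $Q$. Its entries are bounded. They are at least one on holding pairs, and zero on pairs that do not touch. Therefore

$$\operatorname{tr}W^\top W\ge E,\qquad \operatorname{tr}(W^\top W)^2\le CZ.$$

The matrix $W^\top W$ has size $n\times n$. So its eigenvalues that are at least $E/(2n)$ have sum at least $E/2$. By Cauchy–Schwarz, there are at least $E^2/(4CZ)$ of them.

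Let $\alpha$ lie in the span of the corresponding left singular vectors, and put $f=\sum_\ell\alpha_\ell\psi_\ell$. Jensen's inequality on each cell gives

$$\|f\|_{L^2(P)}^2\ge p\,|W^\top\alpha|^2\ge\frac{pE}{2n}|\alpha|^2.$$

Also $f\in Ct^{-k}\sqrt N\,|\alpha|\,\mathcal F$. These two facts give the stated ball. $\square$

### C.2 Proof of Corollary 7

Apply Proposition 6 with $2t$ in place of $t$. Use the lines that have slope in $\{0,t,\dots,(K-1)t\}$ and intercept in $t\mathbb Z$, and that hold some rectangle. There are $O(K^2M)$ of them. Each rectangle is held by a line of every slope, so we may take $E=nK$.

To count quadruples, choose the first rectangle and a line touching it, in $O(nK)$ ways. That line touches $O(1)$ rectangles in each column. Two such rectangles, $i$ columns apart, are both touched by $O(K/(1+i))$ lines. Summing over $i\le K$ gives $Z=O(nK^2\log K)$. $\square$

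### C.3 The lattice of Example 10

Since $r<\frac32$, we have $30jH^2\beta\le1$ for large $j$. The cylinders of level $i$ have mass $\beta^{ri}$, diameter at most $\beta^i$, and mutual distance at least $\beta^i/(4H)$. This gives the stated regularity.

Take as cells the $n=H^{3j}$ cylinders of level $j$. Take the lines $y=(ux+v)/(2H)$, where

$$u=\sum_{i=0}^{j-1}u_i\beta^i,\qquad v=\sum_{i=1}^jv_i\beta^i,$$

with integer digits $0\le u_i<H$ and $|v_i|\le jH^2$. There are $N=H^j(2jH^2+1)^j$ choices. We have

$$2HY-uX-v=\sum_{i\ge1}c_i\beta^i,$$

with integers $|c_i|\le3jH^2$. The coefficients $c_1,\dots,c_j$ depend only on the cell and the line.

Put $t=\beta^j/(10H)$. If $c_1=\dots=c_j=0$, the vertical distance is at most $t$. Otherwise it is at least $4t$. So holding and touching are both equivalent to the congruence

$$y\equiv ux+v\pmod{\zeta^{j+1}},$$

where the digit strings are read as polynomials in $\mathbb Z[\zeta]$. Each cell and slope admit exactly one $v$, so $E=nH^j$.

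Fix an incident pair. A quadruple extending it is determined by the second abscissa $x'$ and the second slope $u'$. These must satisfy

$$(u-u')(x-x')\equiv0\pmod{\zeta^{j+1}}.$$

Suppose $u-u'$ vanishes to order exactly $i<j$. Then there are at most $H^{j-i}$ choices of $u'$. The first $j-i$ digits of $x'$ are forced, which leaves $H^i$ choices of $x'$. If instead $u=u'$, there are $H^j$ choices of $x'$. Hence $Z\le(j+1)H^jE$.

Proposition 6 now gives a ball of dimension $\gtrsim n/(j+1)$ and radius

$$\gtrsim n^{-1/2}\,t^k\,(2jH^2+1)^{-j/2}=n^{-\frac12-\frac kr-\frac13-o(1)}.$$

Here we used $n=2^{3j^2}$ and $\beta^j=n^{-1/r}$. $\square$

### C.4 Proof of Theorem 11

**Part 2.** Let $P$ be $r$-homogeneous and let $t$ be dyadic. A maximal $4t$-separated subset of the support has $t^{-r+o(1)}$ points. The disc of radius $t$ about each of them meets a $t$-grid square of mass at least $t^{r+o(1)}$, and these squares are distinct.

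Apply Corollary 7 with $K=1/t$ and $M=O(1)$. It gives a ball of dimension $t^{-r+o(1)}$ and radius $t^{k+1/2+r/2+o(1)}$. This is the claim. Ahlfors regular measures exist in every dimension by Section 4.2, so part 1 also follows for $r\ge\frac32$.

**Part 1 for $r<\frac32$.** We choose measures $P_j$ and scales $\lambda_j$ according to the phase.

- In the blind phases, let $P_j$ be Example 8 or 9 with $K=2^{j^2}$, and put $\lambda_j=8^{-j}$.
- In the lattice phases, let $P_j$ be Example 10, and put $\lambda_j=2^{-j^{3/2}}$.

In both cases, $P_j$ gives a ball of dimension $n_j^{1-o(1)}$ and radius $n_j^{-1/2-\gamma_k(r)-o(1)}$, where $\log n_j\sim cj^2$ for some $c>0$.

Let $P_j'$ be the image of $P_j$ under $z\mapsto\lambda_j(z+(1,0))$. For large $j_0$, set

$$P=c_0\sum_{j\ge j_0}\lambda_j^rP_j',$$

with $c_0$ chosen to make $P$ a probability measure.

The homothety preserves slopes and incidences. In Proposition 6 it multiplies $t$ by $\lambda_j$, while the weight multiplies $p$ by $c_0\lambda_j^r$. Both factors are $n_j^{-o(1)}$. Since $\log n_{j+1}/\log n_j\to1$, the required balls exist for every $m$. Theorem 2 gives the matching upper bound, once we know that $P$ is homogeneous.

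To check homogeneity, let $z$ lie in the support of the $j$th copy, and consider the disc of radius $\rho$ about $z$.

- Suppose $\rho\le\lambda_j/2$. The disc meets only that copy, so its mass is $\rho^r$ up to the regularity constants of $P_j$. These are bounded for blinds. For lattices they are $2^{O(j)}\le\rho^{-o(1)}$.
- Suppose $\rho\ge\lambda_j/2$. The disc meets only copies with $\lambda_i\le7\rho$, so its mass is $O(\rho^r)$. If $\rho<6\lambda_j$, a lower bound follows from the previous case. If $\rho\ge6\lambda_j$, the disc contains every copy with $\lambda_i\le\rho/6$. The largest such $\lambda_i$ is $\gtrsim\rho$ for blinds, and at least $\rho^{1+o(1)}$ for lattices.

The last argument also applies to $z=0$. So $P$ is $r$-homogeneous, and it is Ahlfors regular in the blind phases. $\square$

## D Entropy to Approximation and Risk

**Finite networks.** We use a halving argument in the spirit of Matoušek (1996) and Siegel (2023). Let $V$ and $\varepsilon$ be as in Appendix B.3, and put $m'=\max\{m,\dim V+1\}$. By density, it suffices to treat finite sums $f=\sum_{i\le N}a_i\varphi_i$. Here the $\varphi_i$ are signed neurons, $a_i\ge0$ and $\sum a_i\le1$.

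Suppose $N\ge16m'$. Select the $L=\lfloor N/2\rfloor$ smallest weights, each of which is at most $2/N$. The linear map

$$\omega\in\mathbb R^L\ \longmapsto\ \sum_i\omega_ia_i\operatorname{proj}_{V^\perp}\varphi_i$$

has squared Hilbert–Schmidt norm at most $4L\varepsilon^2/N^2$. So it has operator norm at most $4\varepsilon/N$ on a subspace of codimension at most $L/4$.

Impose also the conditions $\sum\omega_ia_i=0$ and $\sum\omega_ia_i\operatorname{proj}_V\varphi_i=0$. A subspace of dimension at least $L/2$ remains. A vertex of its intersection with $[-1,1]^L$ has at least $L/2$ coordinates equal to $\pm1$. After a change of sign, at least $L/4$ of them equal $-1$.

Replace each selected $a_i$ by $(1+\omega_i)a_i$. This preserves the total weight, removes a fixed fraction of the neurons, and moves $f$ by at most $3\varepsilon/\sqrt N$. Repeat until $N<16m'$. The errors form a geometric series with sum $O(\varepsilon/\sqrt{m'})$. Since $m'=m^{1+o(1)}$, this proves the upper bound in part 1 of Corollary 12.

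Conversely, the networks of width $m$ with $\sum|a_i|\le1$ have an $m^{-1-\gamma}$-net of size $\exp(O(m\log m))$. A better approximation exponent would therefore contradict the entropy lower bound of Theorem 11.

**Regression.** For a uniformly bounded class and Gaussian noise, Yang & Barron (1999) show that the minimax squared risk is $O(\varepsilon_n^2)$ whenever the class has an $\varepsilon_n$-net in $L^2(P)$ of size at most $\exp(n\varepsilon_n^2)$. By Theorem 2 we may take $\varepsilon_n^2=n^{-(1+2\gamma)/(2+2\gamma)+o(1)}$.

For the lower bound, take the ball of Theorem 11 with $m=\lceil n^{1/(2+2\gamma)}\rceil$. If necessary, shrink its radius $\rho$ so that $n\rho^2\le cm$, for a small constant $c$. The radius is still $m^{-1/2-\gamma-o(1)}$.

This ball contains $2^m$ functions that are $\rho/2$-separated. The Kullback–Leibler divergences between the corresponding sample laws are $O(n\rho^2)$. Fano's inequality then gives a risk of at least a constant times

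$$\rho^2=n^{-\frac{1+2\gamma}{2+2\gamma}-o(1)}.\qquad\square$$
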